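# An Exact Minimum Principle for Memory-Limited Decentralized Stochastic Control under a Cordes Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In memory-limited decentralized stochastic control (ML-DSC), each controller acts on the current value of a finite-dimensional memory. The known optimality condition minimizes the conditional expectation of the Hamiltonian given that memory. It misses a first-order effect when the memory noise depends on both the control and hidden variables. We determine this effect for bounded, uniformly continuous coefficients and a uniformly elliptic diffusion matrix satisfying a Cordes condition. We prove that an optimal generalized control exists and satisfies a stronger minimum principle. This principle is equivalent to first-order optimality against all changes of the control on short time intervals. It yields a family of explicit inequalities with the known condition as one endpoint. For continuous optimal controls with a classical Hamilton-Jacobi-Bellman solution, these inequalities hold without the Cordes condition. In a sensor selection example, the new principle rejects a control that the known one accepts, and the known Bellman equation fails at the terminal time.

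## I. INTRODUCTION

Controllers in a network often have noisy sensors and little storage. Tottori and Kobayashi [1] introduced ML-DSC to describe such systems. They derived a Bellman equation on probability densities and reduced it to a Hamilton-Jacobi-Bellman (HJB) equation coupled with a Fokker-Planck (FP) equation. According to their main theorem, each controller minimizes the conditional expectation of the Hamiltonian given its memory.

For one controller who sees part of the current state, this condition goes back to Fleming [2]. It was identified with Pontryagin's principle on densities in [3]. Later work gives a maximum principle for decoupled agents [4] and existence theorems for controllers that retain their observations [5]. The noise is uncontrolled in the decentralized models of [4], [5].

The model of [1] allows controlled noise, and then a further mechanism appears. Suppose that a controller alternates between two actions on thin strips of its memory space. The memory spends more time on the strips where its noise is weaker. If the noise depends on the hidden state, so does the frequency of each action. The conditional expectation does not detect this correlation.

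We show how to account for it. Under the boundedness, continuity, and Cordes assumptions of Sec. III, we correct the Bellman equation, prove that an optimal generalized control exists, and obtain the exact first-order condition for short-time variations. The last two results require no smoothness of the optimal control or the value function.

The method has precedents in the control of coefficients of partial differential equations. Strip variations and relaxation by homogenization are due to Lurie [6] and to Murat and Tartar [7]. The closest result is Lou's maximum principle for parabolic equations in divergence form [8]. Our localization argument is in the spirit of [9]. We also use the classical averaging of nondivergence operators [10], two-scale convergence in the mean [11], and Cordes estimates [12], [13]. Our contribution is the exact relaxation under the information constraints of ML-DSC and the resulting dependence of the minimum principle on hidden noise levels.

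Sec. II recalls the known conditions. Sec. III introduces generalized controls. Sec. IV states the theorems, Sec. V gives the example, and Sec. VI discusses the limitations. The theorems are proved in the Appendix.

## II. REVIEW OF MEMORY-LIMITED DECENTRALIZED STOCHASTIC CONTROL

We use the extended state $s=(x,z)\in\mathbb R^d$ of [1]. Here $x$ is hidden, $z=(z^1,\dots,z^N)\in\mathbb R^k$, and $z^i\in\mathbb R^{k_i}$ is the memory of controller $i$. The coordinates other than $z^i$ are denoted by $s^{-i}$. The dynamics and the cost are

$$ds_t=b(t,s_t,u_t)dt+\sigma(t,s_t,u_t)dW_t,\qquad u^i_t=u^i(t,z^i_t)\in U^i,\qquad s_0\sim p_0, \tag{1}$$

$$J[u]=\mathbb E\Big[\int_0^T f(t,s_t,u_t)dt+g(s_T)\Big]. \tag{2}$$

We call a tuple of Borel functions $u^i(t,z^i)$ an *ordinary control*. Put $U=\prod_iU^i$, $D=\sigma\sigma^\top$, and

$$\mathcal L_uw=b\cdot\nabla w+\tfrac12D:\nabla^2w,\qquad H(t,s,u,w)=f(t,s,u)+\mathcal L_uw.$$

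Let $D_z$ and $D_i$ be the principal blocks of $D$ belonging to $z$ and $z^i$. In [1], an observation with noise coefficient $\gamma^i(t,x,u)$ enters the memory with a controlled gain $\kappa^i$. Thus $D_i=\kappa^i\gamma^i(\kappa^i\gamma^i)^\top$ may depend on both $x$ and $u$.

Let $V(t,q)$ be the infimum of the remaining cost when $s_t$ has law $q$. Theorem 1 of [1] rests on the Bellman equation

$$-\partial_tV(t,q)=\inf_u\int q(s)\,H\Big(t,s,u(z),\frac{\delta V}{\delta q}\Big)ds. \tag{3}$$

Theorem 2 of [1] associates with an optimal control $u^*$ the system

$$\partial_tp=\mathcal L_{u^*}^\dagger p,\qquad -\partial_tw=H(t,s,u^*,w),\qquad w(T)=g, \tag{4}$$

and states that

$$\mathbb E_{p_t(s^{-i}|z^i)}\big[\Delta^i_vH\big]\ge0\qquad\text{for all }v\in U^i, \tag{5}$$

where $\Delta^i_vH=H(t,s,(u^{-i*},v),w)-H(t,s,u^*,w)$. The derivation presupposes an optimal control and a differentiable value function.

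## III. ML-DSC WITH GENERALIZED CONTROLS

### A. Problem formulation

Put $\omega(s)=\exp(-\sqrt{1+|s|^2})$ and $X=\{q:q/\omega\in L^2(\mathbb R^d)\}$. This space contains all nondegenerate Gaussian densities.

**Assumption 1.** The sets $U^i$ are compact metric spaces. The functions $b,D,f$ are bounded and uniformly continuous, $D$ is uniformly positive definite, and $g$ is bounded and Lipschitz.

**Assumption 2.** We have $p_0\in X$. There are a bounded, Lipschitz, uniformly positive definite symmetric matrix $A(t,s)$ and a number $\delta<1$ such that, in the Frobenius norm,

$$\big|A^{-1/2}D(t,s,u)A^{-1/2}-I\big|\le\delta\qquad\text{for all }(t,s,u). \tag{6}$$

The Cordes condition (6) holds whenever $D$ is Lipschitz and uncontrolled. It also holds for scalar memories with $D=\operatorname{diag}(D_x(t,s),a_1,\dots,a_N)$ if $D_x$ is Lipschitz, $a_i(t,s,u)\in[\lambda_i,\Lambda_i]\subset(0,\infty)$, and

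$$\sum_i\Big(\frac{\Lambda_i-\lambda_i}{\Lambda_i+\lambda_i}\Big)^2<1.$$

For one scalar memory, this places no restriction on $\Lambda_1/\lambda_1$.

A *kernel* is a Borel family $\pi(du|t,s)$ of probability measures on $U$. We write $\langle F\rangle_\pi=\int F\,\pi(du|t,s)$ and identify ordinary controls with Dirac kernels. By Lemma 1 in Appendix A, the equations

$$\partial_tp=\langle\mathcal L\rangle_\pi^\dagger p,\quad p(0)=p_0,\qquad -\partial_tw=\langle H(t,s,\cdot,w)\rangle_\pi,\quad w(T)=g \tag{7}$$

have unique solutions $p^\pi,w^\pi$ such that $p/\omega$ and $\omega\cdot(w,\nabla w,\nabla^2w,\partial_tw)$ are square integrable. As in [1], we compute the cost from the FP equation. This gives $J[\pi]=\int p_0w^\pi(0)ds$.

For an ordinary control, $p^u$ is the flow of marginals of a weak solution of (1), by the superposition principle [14]. We do not use this fact.

### B. Problem reformulation

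A general kernel depends on all of $s$ and so ignores the information constraint. We now describe the kernels that the controllers can produce by fine oscillations.

A *pattern* is a tuple of Borel functions

$$\phi^i(t,z^i;\tau,\eta^i)\in U^i,\qquad \tau\in[0,1],\quad \eta^i\in\mathbb R^{k_i},$$

with a common period $L\in\mathbb N$ in every coordinate of $\eta=(\eta^1,\dots,\eta^N)$. The variables $\tau$ and $\eta^i$ are magnified versions of time and memory. For each fixed $(t,s)$, let $m(\tau,\eta)$ solve the cell problem

$$\partial_\tau m=\frac12\sum_{a,c=1}^k\partial_{\eta_a}\partial_{\eta_c}\Big[(D_z)_{ac}\big(t,s,\phi(t,z;\tau,\eta)\big)\,m\Big],\qquad m(0,\cdot)=1. \tag{8}$$

The solution is nonnegative and periodic, with spatial mean one. It defines a kernel $\pi^\phi$ by

$$\langle F\rangle_{\pi^\phi}(t,s)=\frac1{L^k}\int_0^1\!\int_{[0,L)^k}m(\tau,\eta)\,F\big(t,s,\phi(t,z;\tau,\eta)\big)\,d\eta\,d\tau. \tag{9}$$

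Each $\phi^i$ uses only the memory of controller $i$. Nevertheless, $\pi^\phi$ can depend on $x$ through $m$.

Kernels, modulo null sets, form a compact metrizable set in the weak-* topology of the dual of $L^1([0,T]\times\mathbb R^d;C(U))$. Let $\mathcal K$ be the closed convex hull of the kernels $\pi^\phi$. We call its elements *generalized controls*. Every ordinary control belongs to $\mathcal K$, since $m=1$ when $\phi$ is independent of $(\tau,\eta)$.

For $G\in L^1(\mathbb R^d;C(U))$, define

$$\mathcal M_t[G]=\inf_\phi\int\langle G\rangle_{\pi^\phi}(t,s)\,ds,\qquad \mathcal M^0[G]=\inf_u\int G(s,u(z))\,ds.$$

Then $\mathcal M_t\le\mathcal M^0$, and the right side of (3) is $\mathcal M^0[qH]$.

## IV. MEAN-FIELD CONTROL APPROACH

### A. Derivation of optimal control function

We first show that $\mathcal M_t$ must replace $\mathcal M^0$ in the Bellman equation. We write $(q,\psi)$ for the pairing of a distribution with a function.

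**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $q\in X$ be a probability density.*

*(a) If $g\in C_b^2$, then*

$$\lim_{h\downarrow0}\frac{V(T-h,q)-V(T,q)}h=\mathcal M_T[qH(T,\cdot,\cdot,g)].$$

*(b) Let $p^u$ start from $q$ at time $t<T$. Suppose that, for some $\dot V\in\mathbb R$ and $\psi\in C_b^2$,*

$$V(t+h,p^u_{t+h})=V(t,q)+h\dot V+(p^u_{t+h}-q,\psi)+o(h)$$

*uniformly in $u$. Then $-\dot V=\mathcal M_t[qH(t,\cdot,\cdot,\psi)]$.*

*Proof.* See Appendix C. ∎

Our main theorem needs no such expansion of $V$. For $\pi\in\mathcal K$, let $\pi^{t,h,u}$ equal the ordinary control $u$ on $[t,t+h]$ and equal $\pi$ at other times.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) An optimal generalized control exists, and*

$$\min_{\pi\in\mathcal K}J[\pi]=\inf_{u\ \mathrm{ordinary}}J[u].$$

*(b) Let $\pi\in\mathcal K$ be optimal, and let $(p,w)$ solve (7). For almost every $t$,*

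$$\int p_t(s)\,\langle H(t,s,\cdot,w)\rangle_\pi\,ds=\mathcal M_t[p_tH(t,\cdot,\cdot,w)]. \tag{10}$$

*In particular, (10) holds for every optimal ordinary control.*

*(c) For an arbitrary $\pi\in\mathcal K$, let $\Gamma(t)$ be the left side of (10) minus the right side. For almost every $t$, we have $\Gamma(t)\ge0$ and*

$$\inf_uJ[\pi^{t,h,u}]=J[\pi]-h\,\Gamma(t)+o(h). \tag{11}$$

*Proof.* See Appendix D. ∎

The infimum in (11) allows all controllers to change simultaneously, with arbitrary dependence on $h$. Hence variations on a short time interval cannot give a stronger first-order condition than (10).

Patterns made of thin moving strips give explicit consequences. For $\alpha,\beta>0$, put

$$\rho_\theta(\alpha,\beta)=1+\frac{\alpha-\beta}{\theta}\big(1-e^{-\theta/\beta}\big),\qquad \rho_0=\frac\alpha\beta,\qquad \rho_\infty=1.$$

The parameter $\theta$ measures the speed of the strips.

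**Theorem 3.** *Let Assumption 1 hold, and let $u^*$ be an ordinary control. Assume one of the following.*

*(a) Assumption 2 holds, $u^*$ is optimal, and $(p,w)$ solves (7) for $u^*$.*

*(b) The control $u^*$ is continuous. Together with a weak solution of (1) with marginals $p_t$, it minimizes (2) over all ordinary controls and their weak solutions. The HJB equation in (4) has a solution $w\in C_b^{1,2}$.*

*Then, for each $i$, almost every $t$, and $p_t$-almost every $z^i$,*

$$\mathbb E_{p_t(s^{-i}|z^i)}\big[\rho_\theta(\alpha,\beta)\,\Delta^i_vH\big]\ge0 \tag{12}$$

*for all $v\in U^i$, $e\in\mathbb R^{k_i}\setminus\{0\}$, and $\theta\in[0,\infty]$, where*

$$\alpha=e^\top D_i(t,s,u^*)e,\qquad \beta=e^\top D_i(t,s,(u^{-i*},v))e.$$

*Proof.* See Appendix E. ∎

Condition (5) is the case $\theta=\infty$. Case (b) does not use the Cordes condition.

### B. Comparison with the conventional minimum principle

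Under complete observation, the positive weight in (12) is known to the controller and cancels. If $D_z$ is uncontrolled, then $m=1$ and patterns only randomize the actions. For independent memory noises, each controlled only by its owner, we can decide exactly when patterns matter.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that $D_z=\operatorname{diag}(D_1,\dots,D_N)$ and that $D_i$ depends on $u$ only through $u^i$. For fixed $t$, the following are equivalent.*

*(a) $\mathcal M_t[G]=\mathcal M^0[G]$ for every $G$.*

*(b) For each $i$ and $z^i$, the function $(s^{-i},u^i)\mapsto D_i(t,s,u^i)$ depends on at most one of its two arguments.*

*If (b) fails at $t=T$, then for every nondegenerate Gaussian $q$ there is a continuous, compactly supported running cost for which (3), with $g=0$, is false at $(T,q)$.*

*Proof.* See Appendix F. ∎

## V. SENSOR SELECTION PROBLEM

### A. Problem formulation

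One controller chooses a sensor $u\in\{0,1\}$ and accumulates its output in a scalar memory:

$$dx_t=dW^1_t,\qquad dz_t=\sqrt{1-u_t+u_t\beta(x_t)}\,dW^2_t,\qquad \beta(x)=\frac{2+\sin x}{2-\sin x}.$$

Let $p_0$ be the standard Gaussian density, $f=u(\frac1{10}+\sin x)$, and $g=0$. Assumptions 1 and 2 hold with $A=\operatorname{diag}(1,\frac53)$ and $\delta=\frac45$.

Put $S=\sin x_t$. Under any kernel, $S$ is symmetric and

$$\mathbb ES^2=\tfrac12\big(1-e^{-2(1+t)}\big)>\tfrac25.$$

### B. Comparison of the optimality conditions

For $u\equiv0$, we have $w=0$, and $x_t$ is independent of $z_t$. The conditional Hamiltonian of the action $v$ is therefore $v/10$. Thus $u\equiv0$ satisfies (4) and (5), with a unique minimizing action at every $(t,z)$. Its cost is zero.

However, (12) fails at every $(t,z)$ for $\theta=0$. By symmetry,

$$\mathbb E\Big[\frac{\frac1{10}+S}{\beta(x_t)}\Big]=\mathbb E\Big[\frac{0.4-3.9S^2}{4-S^2}\Big]\le\frac{0.4}3-\frac{3.9}4\cdot\frac25<0.$$

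The loss is at least proportional to the horizon. Lemma 5 and (18) below, with $\ell=2$, $n\to\infty$, and then $\theta\to0$, show that $\mathcal K$ contains the kernel

$$\pi(\{1\}|t,s)=\frac1{1+\beta(x)}=\frac{2-\sin x}4.$$

Its expected running cost is $\frac1{20}-\frac14\mathbb ES^2<-\frac1{20}$. Theorem 2(a) gives $\inf_uJ[u]<-T/20$.

Finally, (3) predicts $-\partial_tV(T,p_0)=0$. By Theorem 1(a) and the same kernel, this one-sided derivative exists and $-\partial_tV(T,p_0)<-1/20$.

## VI. CONCLUSION

Under Assumptions 1 and 2, ML-DSC has an optimal generalized control, and (10) is its exact first-order condition for short-time variations. The condition of [1] remains necessary, but it is strictly weaker.

We do not claim that (10) implies global optimality, or that the optimum is attained by an ordinary control. Degenerate noise and unbounded coefficients, including the linear-quadratic-Gaussian model of [1], are outside our assumptions. We do not know whether Theorem 2 has an analogue without (6).

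## APPENDIX

### A. Preliminaries

Unmarked norms are $L^2$ norms. The first lemma is a weighted form of the standard Cordes estimate [12].

**Lemma 1.** *Let $I=[t_0,t_1]$ have length at most $\max(T,1)$. Let $\mathcal L$ have Borel coefficients $b,D$, with $b$ bounded and $D$ satisfying (6). Let $\nu(s)>0$ be smooth with $|\nabla\nu|+|\nabla^2\nu|\le C_0\nu$. Let $\mathcal W$ be the space of $v$ with $\nu\cdot(v,\nabla v,\nabla^2v,\partial_tv)\in L^2(I\times\mathbb R^d)$.*

*(a) If $\nu F\in L^2$ and $\nu G\in H^1$, the problem $-\partial_tv=\mathcal Lv+F$, $v(t_1)=G$, has a unique solution in $\mathcal W$, and*

$$\|v\|_{\mathcal W}+\sup_t\|\nu v(t)\|_{H^1}\le C\big(\|\nu F\|+\|\nu G\|_{H^1}\big).$$

*(b) If $q_0/\nu\in H^{-1}$, the equation $\partial_tq=\mathcal L^\dagger q$, $q(t_0)=q_0$, has a unique distributional solution with $q/\nu\in L^2$. It is nonnegative if $q_0$ is, and*

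$$\|q/\nu\|\le C\min\big\{\|q_0/\nu\|_{H^{-1}},\ |I|^{1/2}\|q_0/\nu\|\big\}.$$

*It has a version with $q_t/\nu\in H^{-1}$ for every $t$, such that for $v\in\mathcal W$,*

$$(q_{t'},v(t'))-(q_t,v(t))=\int_t^{t'}\!\!\int q\,(\partial_tv+\mathcal Lv). \tag{13}$$

*(c) If $q'$ is a solution in the same class with bounded coefficients $b',D'$ and initial value $q_0'$, then*

$$\|(q-q')/\nu\|\le C\|(q_0-q_0')/\nu\|_{H^{-1}}+C\big\|(|b-b'|+|D-D'|)\,q'/\nu\big\|.$$

*The constant $C$ depends only on $d,T,\delta,C_0,\|b\|_\infty$, and the bounds on $A$ in Assumption 2.*

*Proof.* (a) Replacing $v$ by $\nu v$ only adds bounded lower-order terms. We may therefore take $\nu=1$ and allow such terms. Put $M=\nabla^2v$ and $|M|_A=|A^{1/2}MA^{1/2}|$. Integrating the identity

$$v_{ij}v_{kl}-v_{ik}v_{jl}=\partial_j(v_iv_{kl})-\partial_k(v_iv_{jl})$$

against $A_{ij}A_{kl}$ gives

$$\Big|\int(A:M)^2-\int|M|_A^2\Big|\le C\int|\nabla v||M|.$$

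By (6), $|(D-A):M|\le\delta|M|_A$. Hence

$$(D:M)(A:M)\ge\tfrac12(A:M)^2-\tfrac{\delta^2}2|M|_A^2.$$

Multiply the equation by $v-\operatorname{div}(A\nabla v)$ and integrate in $s$. With $E=\int(v^2+A\nabla v\cdot\nabla v)$, Young's inequality gives

$$-E'+c\|M\|^2\le C(E+\|F\|^2)$$

for some $c>0$. Gronwall's inequality and the equation give the estimate. Existence follows by the method of continuity, deforming $D$ to $A$ and then $A$ to the identity.

(b) Let $v_F$ be the solution in (a) with $G=0$. Define $q$ by $\iint qF=(q_0,v_F(t_0))$. Every distributional solution satisfies this identity, by density of test functions, so $q$ is unique. The bounds follow from (a) and $\|\nu v_F(t_0)\|\le|I|^{1/2}\|\nu\partial_tv_F\|$. Define $(q_t,G)$ by pairing $q_0$ with the homogeneous backward solution equal to $G$ at time $t$. Linearity gives (13).

For positivity, it suffices to show that $F\ge0$ implies $v_F\ge0$. For Lipschitz $D$, this is the weak maximum principle. In general, mollifying $A^{-1/2}DA^{-1/2}$ produces Lipschitz matrices $D_n\to D$ almost everywhere that satisfy (6). The corresponding solutions converge by (a), because $\|\nu(D_n-D):\nabla^2v_F\|\to0$.

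(c) Test both equations with $v_F$, subtract, and use (a). ∎

**The cost difference.** With $\nu=\omega$, Lemma 1 solves (7). Taking $v=1$ in (13) shows that mass is conserved. Put

$$Y=\{F:\omega F\in L^2(\mathbb R^d;C(U))\},\qquad R^\pi(t,s,u)=\partial_tw^\pi+H(t,s,u,w^\pi).$$

Then $R^\pi\in L^2(0,T;Y)$ and $\langle R^\pi\rangle_\pi=0$. For any two kernels, (13) gives the familiar identity (compare [3])

$$J[\pi']-J[\pi]=\iint p^{\pi'}\langle R^\pi\rangle_{\pi'}. \tag{14}$$

**The cell problem.** Condition (6) passes to principal blocks, because the normalized block is a compression of the normalized matrix by an isometry. Apply Lemma 1 in $\mathbb R^k$ with the weights $\nu=1/\omega(\eta-\eta_0)$. This gives a unique solution $m\ge0$ of (8), with

$$\int_0^1\!\int_{\eta_0+[0,1]^k}m^2\le C \tag{15}$$

uniformly in $\eta_0,t,s,\phi$, and $L$. Uniqueness implies periodicity. A partition of unity gives (13) on the torus, so $m$ has mean one.

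By Lemma 1(c), $m$ depends continuously on its coefficient under convergence in measure. Thus $\pi^\phi$ is Borel. The same estimate and (15) show that, for patterns independent of $t$,

$$\sup_{\phi,s}\|\pi^\phi(\cdot|t,s)-\pi^\phi(\cdot|t',s)\|_{TV}\to0\qquad\text{as }|t-t'|\to0. \tag{16}$$

In particular, $\mathcal M_t[G]$ is continuous in $t$. It is also 1-Lipschitz in $G$.

**Lemma 2.** *For $G\in L^1([0,T]\times\mathbb R^d;C(U))$,*

$$\min_{\pi\in\mathcal K}\iint\langle G\rangle_\pi=\int_0^T\mathcal M_t[G_t]\,dt.$$

*A kernel $\pi$ belongs to $\mathcal K$ if and only if, for almost every $t$, we have $\int\langle G\rangle_\pi(t,s)ds\ge\mathcal M_t[G]$ for all $G\in L^1(\mathbb R^d;C(U))$. In particular, $\pi\in\mathcal K$ implies $\pi^{t,h,u}\in\mathcal K$.*

*Proof.* The inequality $\ge$ holds for each $\pi^\phi$ and hence on $\mathcal K$. For the converse, we may assume by density that $G$ is a step function of $t$. On each interval of a fine partition, use a pattern that is nearly optimal at one point of that interval. The finitely many periods have a common multiple, and (16) controls the error.

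For necessity in the second statement, apply the first to $1_{[t,t']}G$, with $G$ in a countable dense set, and differentiate in $t'$. Sufficiency follows from the first statement and the Hahn-Banach theorem. ∎

### B. Realization of generalized controls

**Lemma 3.** *For every $\pi\in\mathcal K$, we have $\inf_uJ[u]\le J[\pi]$.*

*Proof.* First let $\pi=\sum_j\lambda_j\pi^{\phi_j}$ be a finite convex combination with $\lambda_j>0$ and common period $L$.

Let $\vartheta$ be uniform on $[0,1)$. Let $j_n$ have law $\lambda$, and let $\xi_n$ be uniform on $(\mathbb R/L\mathbb Z)^k$, for $n\ge0$. Take all these variables independent. For $h>0$ and $n=\lfloor t/h+\vartheta\rfloor$, put

$$\Xi_h(t,z)=(j,\tau,\eta)=\big(j_n,\ t/h+\vartheta-n,\ z/\sqrt h+\xi_n\big),\qquad u_h^i=\phi^i_j(t,z^i;\tau,\eta^i).$$

Each realization of $u_h$ is an ordinary control. For fixed $(t,z)$, the law $\Lambda$ of $\Xi_h$ is the product of $\lambda$ and the two uniform laws.

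Let $P_h(t,s,\cdot)$ be the conditional expectation of $p^{u_h}(t,s)$ given $\Xi_h(t,z)$. By Jensen's inequality and Lemma 1(b), $P_h/\omega$ is bounded in $L^2(dt\,ds\,d\Lambda)$. Let $P$ be a weak limit along a sequence $h\to0$, and put $\bar p=\int P\,d\Lambda$.

Take $\psi\in C_c^\infty((0,T)\times\mathbb R^d)$. Let $\chi(j,\tau,\eta)$ be smooth, periodic in $\eta$, zero at $\tau=1$, and of mean zero in $(j,\eta)$ at $\tau=0$. Apply (13) to $h\psi\chi(\Xi_h)$ on each interval where $n$ is constant.

The terms at the right endpoints and at $t=0$ vanish. At every other left endpoint, the law $p^{u_h}_t$ is determined by $\vartheta$ and the earlier pairs $(j_{n'},\xi_{n'})$. Averaging over the new pair therefore removes that term too. Summing and taking expectations, we obtain

$$\iiint P_h\,\psi\,\Big(\partial_\tau\chi+\tfrac12D_z(t,s,\phi_j):\nabla_\eta^2\chi\Big)\,d\Lambda\,ds\,dt=O(\sqrt h).$$

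Pass to the limit and use a countable dense family of $\chi$. If $\chi$ vanishes at $\tau=1$ but has initial mean $c$, apply the result to $\chi-c(1-\tau)$. For almost every $(t,s)$, this gives

$$\int P\Big(\partial_\tau\chi+\tfrac12D_z(t,s,\phi_j):\nabla_\eta^2\chi\Big)d\Lambda+c\,\bar p=0.$$

For each $j$, this is the weak form of (8) with constant initial value $\bar p(t,s)$. By uniqueness, $P=\bar p\,m^{\phi_j}$. Now (14) yields

$$\mathbb EJ[u_h]-J[\pi]=\iiint P_h\,R^\pi(t,s,\phi_j)\longrightarrow\iint\bar p\,\langle R^\pi\rangle_\pi=0.$$

Since $\inf_uJ[u]\le\mathbb EJ[u_h]$, the claim holds for finite convex combinations.

For general $\pi\in\mathcal K$, choose such combinations $\pi_n\to\pi$. Then $\omega\langle R^\pi\rangle_{\pi_n}\to0$ weakly in $L^2$. By Mazur's lemma, we can make this convergence strong by taking further convex combinations. Then $J[\pi_n]\to J[\pi]$ by (14) and Lemma 1(b). ∎

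### C. Proof of Theorem 1

For $0\le q\in X$ and $F\in Y$, let $p^u$ start from $q$ at time $t$, and put

$$\mathcal S(t,h,q,F)=\inf_u\frac1h\int_t^{t+h}\!\!\int p^u(t',s)\,F(s,u(t',z))\,ds\,dt'.$$

**Lemma 4.** *We have $|\mathcal S|\le C\|q\|_X\|F\|_Y$. If $h\downarrow0$, $t_h\to t$, and $[t_h,t_h+h]\subset[0,T]$, then*

$$\mathcal S(t_h,h,q,F)\to\mathcal M_t[qF].$$

*Proof.* For fixed $u$, the quantity being minimized is bilinear in $(q,F)$. By Lemma 1(b), its norm is bounded uniformly in $u$ and $h$. This proves the bound and allows us to assume that $q$ and $F$ are continuous with compact support.

*Upper bound.* Fix a pattern independent of $t$, with kernel $\pi$. Apply Lemma 3 on $[t_h,t_h+h]$ with running cost $F$ and terminal cost zero. This gives

$$\mathcal S\le\frac1h\int_{t_h}^{t_h+h}\!\!\int p^\pi\langle F\rangle_\pi.$$

The time average of $p^\pi$ is bounded in $L^2$, and it converges weakly to $q$ by (13). By (16), the right side tends to $\int q\langle F\rangle_\pi(t,s)ds$. Now minimize over patterns.

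*Lower bound.* Fix $L\in\mathbb N$, put $\epsilon=\sqrt h$, and let $u$ be any ordinary control. For $n^i\in\mathbb Z^{k_i}$, $z^i\in\epsilon(Ln^i+[0,L)^{k_i})$, and $\eta^i\in[0,L)^{k_i}$, set

$$\phi^i(z^i;\tau,\eta^i)=u^i\big(t_h+h\tau,\ \epsilon(Ln^i+\eta^i)\big).$$

Extend this periodically in $\eta^i$. The result is a pattern.

Take a cube $Q=Ln+[0,L)^d$ with $n\in\mathbb Z^d$, and any point $s_0\in\epsilon Q$. Write $\xi=s/\epsilon$, with memory component $\eta$. We compare two functions on $[0,1]\times\mathbb R^d$:

$$\tilde p(\tau,\xi)=p^u(t_h+h\tau,\epsilon\xi),\qquad \hat p(\tau,\xi)=q(s_0)\,m(\tau,\eta),$$

where $m$ solves (8) at $(t_h,s_0)$.

The first solves an FP equation with drift $O(\epsilon)$ and diffusion matrix $D(t_h+h\tau,\epsilon\xi,u)$. The constants of Lemma 1 are uniform under this rescaling for $h\le1$. The second solves an FP equation with zero drift and diffusion matrix $D(t_h,s_0,\phi(z_0;\tau,\eta))$, because all its derivatives in the hidden coordinates vanish.

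On $Q$, the two controls agree. Thus the coefficients and the initial values differ by $o(1)$ on $Q$, uniformly in $u,Q,s_0$. Outside $Q$, the differences are bounded.

Let $Q'\subset Q$ be a unit lattice cube with center $\xi'$, at distance $r$ from $\partial Q$. Lemma 1(c) with $\nu=1/\omega(\xi-\xi')$, together with (15), gives

$$\|\tilde p-\hat p\|_{L^2([0,1]\times Q')}\le o(1)+Ce^{-r/2},$$

where $C$ is independent of $L$. For each integer $r$, the proportion of such cubes is at most $2d/L$. The mean of $|\tilde p-\hat p|$ over $[0,1]\times Q$ is therefore at most $o(1)+C/L$. By (9) and the continuity of $F$,

$$\frac1{h|\epsilon Q|}\int_{t_h}^{t_h+h}\!\!\int_{\epsilon Q}p^uF(s,u)\ \ge\ q(s_0)\langle F\rangle_{\pi^\phi}(t_h,s_0)-o(1)-\frac CL.$$

Integrate over $s_0\in\epsilon Q$ and sum over the cubes that meet the support of $F$. Their total volume is bounded once $\epsilon L\le1$. Hence

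$$\mathcal S\ge\mathcal M_{t_h}[qF]-o(1)-C/L.$$

Let $h\to0$ and then $L\to\infty$. ∎

To prove Theorem 1, let $\psi\in C_b^2$. By (13), conservation of mass, and uniform continuity in time,

$$\inf_u\Big[\int_{t_h}^{t_h+h}\!\!\int p^uf+(p^u_{t_h+h}-q,\psi)\Big]=h\,\mathcal S\big(t_h,h,q,H(t,\cdot,\cdot,\psi)\big)+o(h).$$

Part (a) follows from Lemma 4 with $t_h=T-h$ and $\psi=g$. Controls on adjacent time intervals can be chosen separately, so

$$V(t,q)=\inf_u\Big[\int_t^{t+h}\!\!\int p^uf+V(t+h,p^u_{t+h})\Big].$$

Inserting the assumed expansion and using Lemma 4 proves (b). ∎

### D. Proof of Theorem 2

*Part (a).* Let $u_n$ be a minimizing sequence of ordinary controls, with densities $p_n$. The functionals

$$\mu_n(F)=\iint p_nF(t,s,u_n)$$

are uniformly bounded on the separable space $L^2(0,T;Y)$. Along a subsequence, $\mu_n\to\mu$ in the weak-* sense and $p_n\to p\ge0$ weakly in $L^2(0,T;X)$.

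The embedding $X\subset H^{-1}$ is compact, by Rellich's theorem and the decay of $\omega$. The FP equation bounds $\partial_tp_n$ in $L^2(0,T;H^{-2})$. The Aubin-Lions lemma [15] thus gives strong convergence in $L^2(0,T;H^{-1})$. Along a further subsequence, $p_n(t)\to p_t$ in $H^{-1}$ for almost every $t$.

Fix $F\in C_c((0,T)\times\mathbb R^d\times U)$ and such a time $t$, with $p_t\in X$. On $[t,t+h]$, compare $p_n$ with the solution that starts from $p_t$ under the same control $u_n$. By Lemma 1(c) with $\nu=1$, their difference tends to zero in $L^2$. Consequently,

$$h^{-1}\mu\big(1_{[t,t+h]}F_t\big)\ge\mathcal S(t,h,p_t,F_t)\ge-C\|p_t\|_X,$$

where $F_t$ is frozen at time $t$. The integral in $t$ of the left side tends to $\mu(F)$ as $h\to0$. Fatou's lemma and Lemmas 4 and 2 give

$$\mu(F)\ge\int_0^T\mathcal M_t[p_tF_t]\,dt=\min_{\pi\in\mathcal K}\iint p\,\langle F\rangle_\pi.$$

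By density, this holds for all $F\in L^2(0,T;Y)$.

The functionals $F\mapsto\iint p\langle F\rangle_\pi$, with $\pi\in\mathcal K$, form a convex weak-* compact set. By the Hahn-Banach theorem, $\mu$ is one of them. For the corresponding $\pi$, (14) gives

$$J[u_n]-J[\pi]=\mu_n(R^\pi)\longrightarrow\iint p\,\langle R^\pi\rangle_\pi=0.$$

Thus $J[\pi]=\inf_uJ[u]$. By Lemma 3, no element of $\mathcal K$ has a smaller cost.

*Part (c).* Lemma 2 gives $\Gamma\ge0$ almost everywhere. Write $R=R^\pi$. Almost every $t$ satisfies $p_t\in X$, $\langle R_t\rangle_\pi=0$, and

$$\int_t^{t+h}\|R_{t'}-R_t\|_Y^2\,dt'=o(h).$$

Fix such a $t$. By (14),

$$J[\pi^{t,h,u}]-J[\pi]=\int_t^{t+h}\!\!\int p^uR(t',s,u)\,ds\,dt',$$

where $p^u$ starts from $p_t$. Lemma 1(b) bounds $\|p^u/\omega\|$ on this interval by $C\sqrt h\,\|p_t\|_X$. Replacing $R_{t'}$ by $R_t$ therefore changes the integral by $o(h)$, uniformly in $u$. Lemma 4 gives

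$$\inf_uJ[\pi^{t,h,u}]-J[\pi]=h\,\mathcal M_t[p_tR_t]+o(h).$$

Since $\partial_tw=-\langle H\rangle_\pi$ does not depend on $u$, we have $\mathcal M_t[p_tR_t]=-\Gamma(t)$.

*Part (b).* By Lemma 2, $\pi^{t,h,u}\in\mathcal K$. Optimality and (11) then force $\Gamma=0$ almost everywhere. By (a), an optimal ordinary control is also optimal in $\mathcal K$. ∎

### E. Proof of Theorem 3

**Lemma 5.** *Let $\alpha,\beta,\theta>0$, and let $\ell\ge2$ be an integer. On $\mathbb R/\ell\mathbb Z$, let $a=\beta$ on $B=[0,1]$ and $a=\alpha$ elsewhere. There are a number $c_\ell$ and a periodic $C^1$ function $\chi$, with bounded second derivative, such that*

$$\tfrac12a\chi''-\tfrac\theta2\chi'=1_B-c_\ell\qquad\text{almost everywhere}. \tag{17}$$

*They depend continuously on $(\alpha,\beta)$, with locally uniform bounds. As $\ell\to\infty$, we have $\ell c_\ell\to\rho_\theta(\alpha,\beta)$. As $\theta\to0$, we have $c_2\to\alpha/(\alpha+\beta)$. Both limits are locally uniform in $(\alpha,\beta)$.*

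*Proof.* The equation $y'=\theta(1-y/a)$ has a unique periodic solution. It lies between $\alpha$ and $\beta$, because the flow preserves that interval and the period map is a contraction. Integrating the equation shows that $\mu=y/a$ has mean one. Put $c_\ell=\ell^{-1}\int_B\mu$.

Let $\zeta$ be the periodic solution of $\frac12a\zeta'-\frac\theta2\zeta=1_B-c_\ell$. Multiply by $\mu$ and integrate by parts. Since $y'+\theta\mu=\theta$, we obtain $\int\zeta=0$. Thus $\chi(r)=\int_0^r\zeta$ is periodic and solves (17). Continuity and the bounds follow from these linear equations.

Solving for $y$ on the two intervals gives

$$\ell c_\ell=1+\frac{y(0)-\beta}\theta\big(1-e^{-\theta/\beta}\big),\qquad |y(0)-\alpha|\le|\alpha-\beta|\,e^{-\theta(\ell-1)/\alpha}.$$

This proves the first limit. As $\theta\to0$, we have $y'\to0$ uniformly, so $c_2\to\beta^{-1}/(\alpha^{-1}+\beta^{-1})$. ∎

Fix $i$, $v\in U^i$, $e\in\mathbb Z^{k_i}\setminus\{0\}$, $\theta\in(0,\infty)$, $\ell$, and a Borel set $Z\subset\mathbb R^{k_i}$. For an ordinary control $u$ and $n\in\mathbb N$, put

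$$r=n\,e\cdot\eta^i-n^2\theta\tau/2\pmod\ell.$$

Define a pattern that equals $u$, except that controller $i$ uses $v$ when $z^i\in Z$ and $r\in B$.

For $z^i\in Z$, test (8) with $n^{-2}\chi(r)$, where $\alpha,\beta$ are computed from $u$ at $(t,s)$. The endpoint terms are $O(n^{-2})$, and the integrand is $m(1_B-c_\ell)$ by (17). Hence, uniformly on $\{z^i\in Z\}$,

$$\pi^\phi=(1-c)\,\delta_u+c\,\delta_{(u^{-i},v)},\qquad c=c_\ell(\alpha,\beta,\theta)+O(n^{-2}). \tag{18}$$

*Case (a).* Insert this pattern, with $u=u^*$, into (10) and let $n\to\infty$. We obtain

$$\int_{\{z^i\in Z\}}c_\ell\,\Delta^i_vH\;p_t(ds)\ge0. \tag{19}$$

*Case (b).* We prove (19) directly for $t<T$ and open boxes $Z$ whose boundaries are null for the law of $z^i_t$. For $t'\in[t,t+h]$, put

$$r_{t'}=e\cdot z^i_{t'}/h-\theta(t'-t)/(2h^2)\pmod\ell.$$

On this interval, let controller $i$ use $v$ when $z^i_{t'}\in Z$ and $r_{t'}\in B$. Use $u^*$ otherwise.

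An equation with bounded Borel coefficients and uniformly elliptic diffusion has a weak solution [16, Sec. 2.6]. We can therefore continue the optimal process from time $t$ under this control. Itô's formula for $w$ and optimality give

$$0\le\frac1h\,\mathbb E\int_t^{t+h}1_Z(z^i_{t'})\,1_B(r_{t'})\,\Delta^i_vH(t',s_{t'})\,dt'.$$

The function $\Delta^i_vH$ is bounded and continuous, and $\sup_{t\le t'\le t+h}|s_{t'}-s_t|\to0$ in probability. Up to $o(1)$, we may therefore evaluate $1_Z\Delta^i_vH$ at $(t,s_t)$.

Condition on $s_t$ with $z^i_t\in Z$, and take $\chi$ for the values of $\alpha,\beta$ at $(t,s_t)$. The Itô-Tanaka formula applies to $h^2\chi(r_{t'})$, since $\chi'$ is Lipschitz. By (17), its drift is $1_B(r_{t'})-c_\ell$ plus a bounded error. The time average of the absolute error tends to zero in probability, by continuity of $D$ and $u^*$. The total increment of $h^2\chi$ is $O(h^2)$. Hence

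$$\mathbb E\Big[\frac1h\int_t^{t+h}1_B(r_{t'})\,dt'\ \Big|\ s_t\Big]\to c_\ell$$

in $L^1$ on $\{z_t^i\in Z\}$. This proves (19).

*Conclusion in both cases.* Multiply (19) by $\ell$ and let $\ell\to\infty$. Taking $Z$ from nested dyadic grids with null boundaries gives (12) for almost every $z^i$. Remove one null set for all integer $e$ and for countable dense sets of $v$ and $\theta$. The weight is unchanged under $(e,\theta)\mapsto(ce,c^2\theta)$. This invariance and dominated convergence extend (12) to all $v$, $e$, and $\theta\in[0,\infty]$. ∎

### F. Proof of Theorem 4

*(b) implies (a).* The cell solution factors as $m=\prod_im_i(\tau,\eta^i)$, where $m_i$ solves the cell problem of block $i$. For smooth coefficients, this follows by differentiation. The general case follows by mollification in $(\tau,\eta)$, which preserves the block structure and (6), and by Lemma 1(c).

If $D_i$ is independent of $u^i$, then $m_i=1$. If it is independent of $s^{-i}$, so is $m_i$. In either case, $m_i$ depends on $s$ only through $z^i$. Therefore

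$$\pi^\phi(\cdot|t,s)=\int_0^1\bigotimes_i\pi^i_\tau(\cdot|z^i)\,d\tau$$

for probability kernels $\pi^i_\tau$. Each $\pi^i_\tau(\cdot|z^i)$ is the law of a Borel function of $z^i$ and an independent uniform variable. Thus $\int\langle G\rangle_{\pi^\phi}ds$ is an average of values attained by ordinary controls, and it is at least $\mathcal M^0[G]$.

*(a) implies (b).* Suppose that (b) fails at some $i$ and $z^i$. Two nonzero quadratic forms are simultaneously nonzero at some integer vector. We can therefore choose an integer $e$ such that $a=e^\top D_ie$ depends on both $s^{-i}$ and $u^i$.

Keeping $z^i$ fixed, choose $s_1$ such that $a(s_1,\cdot)$ is nonconstant, and $v_0$ such that $a(\cdot,v_0)$ is nonconstant. Then choose $s_2$ and $v$ with

$$a(s_2,v_0)\ne a(s_1,v_0),\qquad a(s_1,v)\ne a(s_1,v_0).$$

Put $\alpha=a(\cdot,v_0)$ and $\beta=a(\cdot,v)$. When $\alpha\ne\beta$, the function $\theta\mapsto(\alpha-\beta)(1-e^{-\theta/\beta})$ determines $(\alpha,\beta)$. So $\rho_\theta$ differs at $s_1$ and $s_2$ for some $\theta\in(0,\infty)$. By Lemma 5, the same holds for $c_\ell$ when $\ell$ is large.

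Since $c_\ell$ is continuous in $s$, a difference of two small translated bumps gives $\psi\in C_c(\mathbb R^d)$ with

$$\int\psi\,ds^{-i}=0\quad\text{for all }z^i,\qquad \int\psi\,c_\ell\,ds<0.$$

Take $\zeta\in C(U^i)$ with $\zeta(v_0)=0$ and $\zeta(v)=1$, and put $G=\psi(s)\zeta(u^i)$. Every ordinary control gives $\int G\,ds=0$. On the other hand, (18) with $u^i\equiv v_0$ and $Z=\mathbb R^{k_i}$ gives

$$\mathcal M_t[G]\le\int\psi\,c_\ell\,ds<0=\mathcal M^0[G].$$

For the last assertion, take $t=T$ and $f=G/q$, and apply Theorem 1(a). ∎
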